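\documentclass[11pt,a4paper]{article}

\usepackage{amssymb, amsmath}
\usepackage[margin=2cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Z}{\mathbb{Z}}

\newenvironment{proof}{\noindent\textbf{Proof}\ }{\hfill$\Box$\par\medskip}

\begin{document}
\title{A Short Proof of the Density of Closure Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Gadouleau proved that for every integer $r \ge 2$, each rational number in $(1,r]$ is the entropy of some closure operator of rank $r$. In this paper, we give a short, self-contained proof of that theorem. The forest of the original construction is replaced by a family of sets: the arcs of a cycle, which fix the entropy, enlarged by some extra points, which fix the rank. The upper bound on the entropy then reduces to the chain rule and one double count.
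\end{abstract}

AMS 2020 Subject classification: 94A17, 06A15, 05C72.

\section{Introduction}

In network coding, the nodes of a network may send functions of the packets that reach them \cite{ACLY00}, and the basic question is whether every destination can then recover the message it wants. It is shown in \cite{Gad13a} that this question, like the existence of an ideal secret sharing scheme, is an instance of a solvability problem for closure operators. The entropy of a closure operator, studied in \cite{Gad13b}, measures how close the operator comes to being solvable: it never exceeds the rank, and a solution attains the rank. The density theorem \cite[Theorem 4]{Gad13b} asserts that in each rank $r \ge 2$, every rational number in $(1,r]$ occurs as an entropy.

The only earlier proof that we know of is the original one. It uses $r$ rooted trees whose degrees vary with the level, and a closure operator defined by cases. The entropy is bounded by writing an inequality at each internal vertex, combining the levels with factorial weights, and then eliminating the entropies of the roots. Related results are known for set systems with restricted intersections. Frankl \cite{Fra86} realises every rational number at least $1$ as a growth exponent, while Kupavskii and Terekhov \cite[Section 5]{KT26} give closure systems whose exponent is less than their rank minus one. Neither statement prescribes both the rank and the exact value.

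Our proof starts from a family of sets, so that the rank is a covering number and the entropy is a fractional covering number. The link between entropy and fractional covers is classical. It pairs Shearer's inequality \cite{CGFS86} with a product construction, as in \cite{FK98, AGM13}, and it is developed for functional dependencies and their lattices of closed sets in \cite{GLVV12, ANS16}. Our upper bound is the chain rule argument of Llewellyn and Radhakrishnan for Shearer's inequality (see \cite[Section 3]{Sam26}), which we write out in full. Our coding function consists of coordinate projections, as does the one in \cite{Gad13b}. The family itself superimposes two standard examples from fractional covering (see \cite{SU97} for background), namely the arcs of a cycle and the dual of a complete uniform hypergraph. The contribution of this paper is to observe that this family lets us choose the rank and the entropy separately, and hence removes the trees, the case analysis and the weighted sums.

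Section \ref{sec:preliminaries} recalls the definitions and the basic properties of Shannon's entropy, which are the only facts we use without proof. Section \ref{sec:density} proves the theorem and ends with two examples.

\section{Preliminaries} \label{sec:preliminaries}

The definitions in this section are those of \cite{Gad13b}.

\subsection{Closure operators}

Let $V$ be a finite set, whose elements we call vertices; we write $v$ for the singleton $\{v\}$. A map $\cl : 2^V \to 2^V$ is a {\em closure operator} if it is extensive ($X \subseteq \cl(X)$), isotone ($X \subseteq Y$ implies $\cl(X) \subseteq \cl(Y)$) and idempotent ($\cl(\cl(X)) = \cl(X)$). Its {\em rank} $r$ is the least size of a set $X$ with $\cl(X) = V$.

\subsection{Coding functions and entropy}

Let $A$ be a finite alphabet with $|A| \ge 2$. Given partitions $f_v$ ($v \in V$) of $A^r$, we write $f_X$ for the common refinement of the $f_v$ with $v \in X$. Thus two words lie in the same part of $f_X$ exactly when they lie in the same part of $f_v$ for every $v \in X$.

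\begin{definition}
The family $f = (f_v)_{v \in V}$ is a {\em coding function} for $\cl$ over $A$ if each $f_v$ has at most $|A|$ parts and $f_{\cl(X)} = f_X$ for every $X \subseteq V$.
\end{definition}

Choose a word of $A^r$ uniformly at random, and let $\xi_v$ be the part of $f_v$ that contains it. We write $H_f(X)$ for the joint entropy, in base $|A|$, of the random variables $\xi_v$ with $v \in X$. In particular, $H_f(X) = \log_{|A|} m$ if $f_X$ has $m$ parts of equal size. The {\em entropy} of $\cl$ is the supremum of $H_f(V)$ over all alphabets and all coding functions.

For any coding function $f$, the function $h = H_f$ is increasing and submodular, and satisfies
$$
	0 \le h(X) \le |X|, \qquad h(\cl(X)) = h(X)
$$
for all $X \subseteq V$. Any function with these properties is called a {\em Shannon function} for $\cl$. With the notation $h(v \mid X) := h(X \cup v) - h(X)$, monotonicity and submodularity read
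\begin{equation} \label{eq:conditioning}
	0 \le h(v \mid Y) \le h(v \mid X) \qquad \mbox{for } X \subseteq Y \subseteq V \setminus v.
\end{equation}

\section{Density of closure entropies} \label{sec:density}

\begin{theorem}[Gadouleau \cite{Gad13b}] \label{th:density}
Let $r \ge 2$ be an integer and let $H$ be a rational number with $1 < H \le r$. Then some closure operator has rank $r$ and entropy $H$.
\end{theorem}

We describe the operator, then compute its rank, bound its entropy, and attain the bound.

Write $H = p/q$, where $p$ and $q$ are positive integers such that
\begin{equation} \label{eq:pq}
	q + r - 1 \le p \le rq.
\end{equation}
The second inequality says that $H \le r$. Since $H > 1$, the first can be ensured by multiplying numerator and denominator by $r-1$.

Let $\Omega$ consist of the residues $\Z_p = \{0,\ldots,p-1\}$ modulo $p$, together with one new element $z_T$ for each subset $T \subseteq \Z_p$ of size $r-1$. We call the elements of $\Omega$ {\em points}. For each $i \in \Z_p$, define the {\em block}
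$$
	S_i := \{i, i+1, \ldots, i+q-1\} \cup \{z_T : i \notin T\} \subseteq \Omega,
$$
where addition is modulo $p$. The $p$ blocks have three properties.
\begin{enumerate}
	\item \label{it:size} {\em Each block contains exactly $q$ residues}, since $q < p$.

	\item \label{it:degree} {\em Each point lies in at least $q$ blocks.} A residue lies in $q$ blocks, and $z_T$ lies in $p - r + 1 \ge q$ blocks.

	\item \label{it:cover} {\em The least number of blocks covering $\Omega$ is $r$.} If we take fewer than $r$ blocks, their indices lie in some $T$ of size $r-1$, and they all miss $z_T$. On the other hand, $r \le p \le rq$, so we can choose $r$ distinct blocks covering $\Z_p$. They cover every $z_T$ as well, because $T$ cannot contain all $r$ of their indices.
\end{enumerate}

Let $V$ consist of the points, together with one new vertex $b_i$ for each $i \in \Z_p$. Put $S(x) := \{x\}$ for $x \in \Omega$ and $S(b_i) := S_i$. For $X \subseteq V$, let $S(X) := \bigcup_{v \in X} S(v)$ and
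$$
	\cl(X) := \{v \in V : S(v) \subseteq S(X)\}.
$$

\begin{lemma} \label{lem:rank}
The map $\cl$ is a closure operator, and its rank is $r$.
\end{lemma}

\begin{proof}
By its definition, $\cl$ is extensive and isotone, and $S(\cl(X)) = S(X)$. As $\cl(X)$ only depends on $S(X)$, it is also idempotent. We have $\cl(X) = V$ if and only if $S(X) = \Omega$. In such a set $X$, any point $x$ may be replaced by a vertex $b_i$ with $x \in S_i$. The rank is therefore the least number of blocks covering $\Omega$, which is $r$ by Property \ref{it:cover}.
\end{proof}

\begin{lemma} \label{lem:upper}
Every Shannon function $h$ for $\cl$ satisfies $h(V) \le p/q$.
\end{lemma}

\begin{proof}
Order the points arbitrarily, and let $\Omega_x$ be the set of points strictly before $x$. For each $i$ we have $S_i \subseteq \cl(b_i)$, so telescoping and \eqref{eq:conditioning} give
$$
	1 \ge h(b_i) \ge h(S_i) = \sum_{x \in S_i} h(x \mid S_i \cap \Omega_x) \ge \sum_{x \in S_i} h(x \mid \Omega_x).
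$$
Add these $p$ inequalities. Each term $h(x \mid \Omega_x)$ is nonnegative and, by Property \ref{it:degree}, appears at least $q$ times. Hence
$$
	p \ge q \sum_{x \in \Omega} h(x \mid \Omega_x) = q\, h(\Omega) = q\, h(V),
$$
where the last step uses $\cl(\Omega) = V$.
\end{proof}

\begin{lemma} \label{lem:lower}
Over $A = \{0,1\}^q$, there is a coding function $f$ for $\cl$ with $H_f(V) = p/q$.
\end{lemma}

\begin{proof}
A word of $A^r$ consists of $rq \ge p$ bits; label the first $p$ of them by $\Z_p$. Let $f_v$ partition the words according to their bits with labels in $S(v) \cap \Z_p$. By Property \ref{it:size} there are at most $q$ such bits, so $f_v$ has at most $2^q = |A|$ parts. For any $X$, the partition $f_X$ sorts the words according to their bits with labels in $S(X) \cap \Z_p$. Thus $S(\cl(X)) = S(X)$ implies $f_{\cl(X)} = f_X$. Finally, $f_V$ has $2^p$ parts of equal size, so $H_f(V) = \log_{2^q} 2^p = p/q$.
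\end{proof}

Since $H_f$ is a Shannon function for every coding function $f$ over every alphabet, Lemmas \ref{lem:upper} and \ref{lem:lower} show that the entropy of $\cl$ is $p/q = H$. Together with Lemma \ref{lem:rank}, this proves Theorem \ref{th:density}. The same lemmas show that the Shannon entropy of $\cl$, i.e.\ the maximum of $h(V)$ over all Shannon functions, is also $H$.

\begin{example}
For $r = 3$ and $H = 2$, take $p = 4$ and $q = 2$. The blocks are
\begin{align*}
	S_0 &= \{0, 1, z_{12}, z_{13}, z_{23}\}, & S_1 &= \{1, 2, z_{02}, z_{03}, z_{23}\},\\
	S_2 &= \{2, 3, z_{01}, z_{03}, z_{13}\}, & S_3 &= \{3, 0, z_{01}, z_{02}, z_{12}\}.
\end{align*}
In the coding function of Lemma \ref{lem:lower}, the vertices $b_0$ and $b_2$ together hold all four labelled bits. However, their closure misses $z_{02}$, so a third vertex is needed to generate $V$.
\end{example}

\begin{example}
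In general, $V$ has $2p + \binom{p}{r-1}$ vertices. For $r = 2$ and $H = 1 + 1/q$ with $q \ge 2$, this is $3(q+1)$. For the same rank and entropy, the construction in \cite{Gad13b}, with its smallest admissible parameters, contains a tree with $q!$ leaves.
\end{example}

\end{document}
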